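# Erosion of Kernel-Based Networks by Multi-Editing: An Exact Consistency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Parzen classifier with hyperspheric kernels can be reduced by the multi-edit algorithm, which repeatedly splits the learning set into $P$ random subsets and discards misclassified samples. We ask whether the network is still consistent when this algorithm runs until its own termination rule stops it. For $n$ samples, kernels of volume $M$ and any feature density $p$, we prove that the edited network is consistent for all a-posteriori probabilities if and only if

$$\liminf_{n\to\infty}\frac{nM\,p(x)}{\ln n}\;\ge\;\frac{4}{\ln\bigl(P/(P-1)\bigr)}$$

for almost every $x$ with $p(x)>0$. Below this level the algorithm can erase whole regions of the feature space, and even every kernel of a class. For separated classes that are uniform on balls in $d\ge3$ dimensions we find a second exact threshold, at which the error jumps from $0$ to $1/2$. Finally, we show that retaining a sample when its vote is tied restores universal consistency under the classical conditions.

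## Introduction

Kraaijveld and Duin [Kraaijveld 1991] regard the Parzen classifier as a network with one kernel per sample. To reduce its size they adapt the multi-edit algorithm of [Devijver 1982]. They argue that consistency is preserved, because accurate density estimates lead only to the removal of kernels that do not affect the decision.

This argument describes a single round. The number of rounds, however, is decided by the data. One accidental removal anywhere in the feature space keeps the algorithm running everywhere, and each removal weakens the neighboring samples. The question of this paper is therefore: *what is left of the network when the editing algorithm finally stops?*

The earlier theory of editing concerns nearest neighbor rules. It treats one pass [Wilson 1972], or lets the sample size tend to infinity before the number of rounds does [Devijver 1982]. The sensitivity of these rules to small samples is studied in [Ferri 1999]. We know of no consistency theorem, positive or negative, for the Parzen version run to termination.

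The closest mathematical work concerns the deterministic removal of vertices from a random geometric graph. The continuum limit of the coreness lies between half the density and the full density [Aamari 2021]. In planar bootstrap percolation at logarithmic degree, whether a large infected ball spreads is decided by the half-neighborhood seen from its boundary [Falgas-Ravry 2021]. We borrow this half-neighborhood principle from both papers, and the use of fine tilings from the second. In editing, however, no degree threshold is prescribed. Any sample can be removed in any round, and the effective threshold is produced by the termination rule.

After defining the model, we proceed in three steps. We first determine what termination implies about the remaining samples, and which groups of samples can resist removal. These results are then combined into the consistency criterion. The last step locates the erased regions.

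## A Class of Edited Networks

The learning set consists of $n$ independent samples $(x_i,\theta_i)\in\mathbb R^d\times\{-1,+1\}$. The features have distribution $\mu$, and $\eta(x)=\Pr(\theta=+1\mid x)$. Closed balls are denoted by $B(x,\rho)$. The kernels have a deterministic radius $r=r_n$ and volume $M$. Throughout we assume

$$r\to0,\qquad nM\to\infty .$$

The *vote* of a set of samples at $x$ is the sum of its labels in $B(x,r)$. The network outputs the sign of the vote, and tosses a fair coin if the vote is zero. It is *consistent* if its expected error tends to the Bayes error. The difference between the two, the *excess error*, equals

$$\int|2\eta(x)-1|\;\Pr(\text{the output at $x$ is not the Bayes label})\,d\mu(x).\tag{1}$$

Under our assumptions the unedited network is consistent for every distribution ([Devroye 1980], [Spiegelman 1980]).

Fix integers $P\ge3$ and $I\ge1$. A *round* of editing has three steps:

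1. Every remaining sample draws, independently, a uniform index modulo $P$ and a coin.
2. A sample with index $j$ is classified by the samples with index $j+1$, its *reference set*. Its coin is used if the vote is zero.
3. All misclassified samples are removed.

A round without removals is *idle*. The algorithm stops after $I$ consecutive idle rounds, so it plays at most $(n+1)I\le 2In$ rounds. The samples then left are the *survivors*. Their kernels, still of radius $r$, form the *edited network*. We put

$$\alpha=\ln\frac{P}{P-1},\qquad \lambda_n=\frac{\alpha\,nM}{\ln n}.$$

The *friends* of a sample are the other remaining samples of its class within distance $r$. If there are $k$ of them, the reference set misses all of them with probability $e^{-\alpha k}$. The sample is therefore removed with probability at least $\frac12e^{-\alpha k}$. If no sample of the other class lies within distance $r$, it is removed with probability at most $e^{-\alpha k}$.

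The limit $p(x)=\lim_{\rho\to0}\mu(B(x,\rho))/\operatorname{vol}B(x,\rho)$ exists in $(0,\infty]$ for $\mu$-almost every $x$. It is the density of the absolutely continuous part of $\mu$, and it is infinite almost everywhere with respect to the singular part. Where it is finite we write

$$p_+=\eta p,\qquad p_-=(1-\eta)p,\qquad g=\max(p_+,p_-).$$

We call $x$ a *Lebesgue point* if, for every fixed $L$, the class-$\sigma$ mass of a Borel set $A\subset B(x,Lr)$ is $p_\sigma(x)\operatorname{vol}A+o(M)$, uniformly in $A$. Lebesgue-almost every point has this property. The abbreviation *whp* means "with probability tending to one".

## Termination of the Editing Algorithm

The algorithm is unlikely to stop while many samples have few friends.

**Lemma 1:** *There is a constant $C$, depending only on $d$, with the following property. For any learning set of $n\ge2$ samples and any $k\ge0$, with probability at least $1-1/n$, at most $C(k+1)e^{\alpha k}\ln n$ survivors have $k$ or fewer friends.*

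proof: Suppose that a round starts with $W$ samples having at most $k$ friends. A set of diameter $r$ contains at most $k+1$ such samples of each class. A ball of radius $2r$ is covered by $C'=C'(d)$ sets of diameter $r$. We can therefore greedily select at least $W/(C'(k+1))$ of these samples so that any two of the same class are more than $2r$ apart.

For each selected sample, consider the event that its reference set contains no friend and its coin is wrong. These events depend on disjoint groups of samples, and each causes a removal. The round is thus idle with probability at most

$$\exp\left(-\frac{We^{-\alpha k}}{2C'(k+1)}\right).$$

This is at most $n^{-3}$ when $W\ge6C'(k+1)e^{\alpha k}\ln n$.

For $j=0,\dots,n$, apply this bound, conditionally on the past, to the first round that starts with exactly $j$ samples. One of these rounds starts with the set of survivors and is idle. Since $(n+1)n^{-3}\le1/n$, the lemma follows. ❑

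Call a survivor *$s$-weak* if it has at most $(s/\alpha)\ln n$ friends. By Lemma 1, uniformly over all distributions,

$$\text{whp there are at most } n^{s+o(1)} \text{ survivors that are $s$-weak.}\tag{2}$$

To find weak survivors we divide the space into cubic *cells* of side $\zeta r$ and volume $v$. Given a small $\varepsilon>0$, we choose constants $R\ge2$ and $\zeta\le d^{-1/2}$, depending only on $\varepsilon$ and $d$, such that:

- **(G1)** If $\|z-y\|\le Rr$, the cells inside $B(z,r)\cap B(y,Rr)$ have total volume at least $(\frac12-\varepsilon)M$.
- **(G2)** If $\|z-y\|=Rr$, the cells meeting $B(z,r)\setminus\operatorname{int}B(y,Rr)$ have total volume at most $(\frac12+\varepsilon)M$.
- **(G3)** The cells meeting $B(z,r)$ have total volume at most $(1+\varepsilon)M$.

To see that this is possible, take $r=1$ and write $y=z+t\nu$, with $\|\nu\|=1$ and $0\le t\le R$. On the cap $\{w\in B(z,1):(w-z)\cdot\nu>1/(2R)\}$ we have $\|w-y\|^2\le1-t/R+t^2\le R^2$, and one of the inequalities is strict. The cap therefore lies in the interior of $B(y,R)$. For large $R$ it is nearly half of $B(z,1)$. The cells meeting the boundary of the cap or of $B(z,1)$ have total volume $O(\zeta)$.

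A cell is *irregular* if the initial number of samples of either class in it differs from its expectation by more than $\varepsilon nv$. If the cell has mass at most $Gv$, Bernstein's inequality bounds the probability of this by $4e^{-cnM}$, where $c=c(G,\varepsilon,d)>0$.

**Lemma 2:** *Let $\gamma$ be a path from $y_0$ to $y_1$. Suppose that $B(y_1,Rr)$ contains a survivor of class $\sigma$ and $B(y_0,Rr)$ does not. Suppose that all cells within distance $(R+1)r$ of $\gamma$ are regular and have class-$\sigma$ mass at most $Gv$. If $(\frac12+\varepsilon)(G+\varepsilon)\lambda_n\le s$, then an $s$-weak survivor lies within distance $Rr$ of $\gamma$.*

proof: Move $y$ along $\gamma$ until $B(y,Rr)$ first contains a survivor $z$ of class $\sigma$. Then $z$ is on the boundary of this ball, and no friend of $z$ is in its interior. By (G2), $z$ has at most $(\frac12+\varepsilon)(G+\varepsilon)nM$ friends. ❑

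We will twice replace $n$ by a Poisson sample size with mean $n$, which makes disjoint regions independent. This size equals $n$ with probability at least $1/(e\sqrt n)$. Returning to the original model therefore multiplies a probability bound by at most $e\sqrt n$.

**Lemma 3:** *Let $\lambda_n\to\lambda\in(0,\infty)$, and let $\mu$ have a bounded density on a bounded open set $V$. The total volume of the irregular cells inside $V$ tends to zero in probability. Moreover, there is an integer $m\ge2$ such that, for every fixed $L$, whp no ball of radius $Lr$ meets $m$ of these cells.*

proof: In both models a cell is irregular with probability at most $n^{-c}$, for some $c>0$ and all large $n$. This gives the first claim. There are $O(n)$ sets of $m$ cells that meet a common ball of radius $Lr$. The second claim thus fails with probability $O(n^{3/2-cm})$, and it suffices to take $cm\ge2$. ❑

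## Self-Supporting Groups of Kernels

In the opposite direction, a group of samples can protect its members for many rounds. The first result applies where the density is finite.

**Lemma 4:** *Let $x$ be a Lebesgue point with $p_+(x)\ne p_-(x)$. Whp the first round removes all samples in $B(x,r)$ of the class with the lower density at $x$. If also $t>0$ and $\liminf\lambda_n g(x)>2t$, then whp the vote at $x$ has the Bayes sign after every round played up to round $2In^t$.*

proof: Assume $p_+(x)>p_-(x)$. The first vote received by a sample in $B(x,(R+1)r)$ is a sum of $n-1$ independent terms bounded by one. It has mean $(p_+(x)-p_-(x)+o(1))nM/P$ and variance $O(nM)$, so it is nonpositive with probability at most $e^{-cnM}$. The expected number of samples in this ball is $O(nM)$. Hence whp the first round retains all its positive samples and removes all its negative ones.

Let $A$ be the set of positive samples in $B(x,Rr)$. Whp the boundedly many cells meeting this ball are regular. Then $A$ has $O(nM)$ members, some of them in $B(x,r)$. By (G1), each member has at least

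$$k=(\tfrac12-\varepsilon)(g(x)-2\varepsilon)nM-1$$

friends in $A$. For small $\varepsilon$ and large $n$ we have $\alpha k\ge(t+\varepsilon)\ln n$.

No negative sample remains within distance $r$ of $A$. While $A$ is intact, it therefore loses a member with probability $O(ke^{-\alpha k})$ per round. The sum over $2In^t$ rounds tends to zero. ❑

The second result needs no density. Its covering step is the usual one in consistency proofs for kernel rules [Devroye 1980].

**Lemma 5:** *Let $X\sim\mu$ be independent of the learning set and the algorithm, let $u=n\mu(B(X,r/2))$, and fix $\delta>0$. Outside an event of vanishing probability, $\eta(X)>1/2$ implies the following. After the first round, $B(X,r/2)$ contains at least $u/2$ positive samples, and $B(X,3r)$ contains at most $\delta u$ negative samples.*

proof: Let $H=\{\eta>1/2\}$, and let $e_n(y)$ be the probability that a sample at $y$ receives a nonpositive first vote. For $\mu$-almost every $y$ we have $n\mu(B(y,r/2))\to\infty$, because $p(y)>0$. By the Besicovitch differentiation theorem, the averages of $\eta$ over shrinking balls around $y$ tend to $\eta(y)$. Chebyshev's inequality now gives $e_n\to0$ almost everywhere on $H$.

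For $h\ge0$ put

$$\Phi h(x)=\frac{1}{\mu(B(x,r/2))}\int_{B(x,3r)}h\,d\mu .$$

A ball of radius $3r$ is a union of $C(d)$ sets $Q$ of diameter at most $r/2$, and $\mu(B(x,r/2))\ge\mu(Q)$ for $x\in Q$. Fubini's theorem therefore gives $\int\Phi h\,d\mu\le C(d)\int h\,d\mu$. Now

$$\Phi e_n(x)\le\Phi(e_n1_H)(x)+\Phi1(x)\,\frac{\mu(B(x,3r)\setminus H)}{\mu(B(x,3r))}.$$

The first term tends to zero in $L^1(\mu)$. In the second, $\Phi1$ is bounded in $L^1(\mu)$, and the fraction tends to zero almost everywhere on $H$. So $\Phi e_n\to0$ in measure on $H$.

Given $X$, the expected number of samples in $B(X,3r)$ with a nonpositive first vote is $u\,\Phi e_n(X)$. They include all negative samples there that remain, and all positive ones that are removed. Initially $B(X,r/2)$ contains $(\eta(X)+o(1))u$ positive samples, in probability. Markov's inequality completes the proof. ❑

We use Lemma 5 with $\delta=1/(64P)$. Select a set $A$ of $\lceil u/2\rceil$ positive samples that remain in $B(X,r/2)$. They are mutual friends, and the vote at $X$ is positive as long as $A$ is intact.

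Suppose that $A$ is intact and $u\ge4$. The number of other members in the reference set of a given member is binomial, with mean at least $u/(4P)$. Removal requires this number to be at most $\delta u$, which is less than half its mean. By Chernoff's bound,

$$\Pr(\text{the next round removes a member of }A\mid\text{the past})\le u\,e^{-u/(32P)}.\tag{3}$$

The same statements hold with the classes exchanged.

## Consistency of Edited Networks

We can now give the criterion. It requires no continuity and includes the case of equality.

**Theorem 1:** *Let $\mu$ be a probability distribution on $\mathbb R^d$, and let $\lambda=\liminf\lambda_n$.*

*(a) If $0<\lambda\le\infty$, the edited network is consistent for every $\eta$ if and only if $\lambda p(x)\ge4$ for $\mu$-almost every $x$.*

*(b) If $\lambda=0$ and $\mu$ is not singular, the edited network is inconsistent even for $\eta\equiv1$.*

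proof: *Sufficiency in (a).* By (1), only points with $\eta(x)\ne1/2$ matter. At such a Lebesgue point, $g(x)>p(x)/2$, so $\lambda g(x)>2$. Lemma 4 with $t=1$ covers the entire run. This settles the absolutely continuous part of $\mu$.

On the singular part $p(X)=\infty$, and $\lambda>0$ gives $u/\ln n\to\infty$. The sum of (3) over $2In$ rounds then tends to zero.

*Necessity in (a).* If the condition fails, then $\lambda<\infty$. Pass to a subsequence with $\lambda_n\to\lambda$. There are a constant $G<4/\lambda$ and a bounded set $E$ of positive volume, consisting of Lebesgue points of $\mu$, on which $0<p<G$. Choose $h\in(1/2,1)$ with $\lambda hG<2$. Then choose $\varepsilon$ and $s$ with

$$(\tfrac12+\varepsilon)(hG+\varepsilon)\lambda<s<1 .$$

For $L\ge R$, let $H(n,L)$ be the union of the balls of radius $Rr$ centered on the lattice $Lr\mathbb Z^d$. Consider any $\eta\le h$ that vanishes on $H(n,L)$. Almost surely these balls contain no positive sample.

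Suppose that $x\in E$ is covered by the kernel of a positive survivor. Apply Lemma 2 to the segment from the nearest lattice point to $x$. Within distance $(\sqrt d\,L+R+1)r$ of $x$ there must be a cell of mass greater than $Gv$, an irregular cell of mass at most $Gv$, or an $s$-weak survivor.

For fixed $L$, each alternative holds on a subset of $E$ whose expected volume tends to zero. For the first this follows from the Lebesgue point property, and for the second from Bernstein's inequality. For the third it follows from (2), since $n^{s+o(1)}M\to0$. The expected volume of the part of $E$ covered by positive survivors is thus at most some $\Delta(n,L)$ that tends to zero and *does not depend on $\eta$*.

When $Lr\le1$ we have $\operatorname{vol}(E\cap H(n,L))\le C_E(R/L)^d$, with $C_E$ depending only on $E$ and $d$. Choose $L_j$ such that $\sum_jC_E(R/L_j)^d<\operatorname{vol}E$. Next choose increasing $n_j$ such that $L_jr_{n_j}\le1$ and $\Delta(n_j,L_j)\le1/j$. Put $H=\bigcup_jH(n_j,L_j)$, and define $\eta=0$ on $H$ and $\eta=h$ elsewhere.

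The set $E\setminus H$ has positive mass and Bayes label $+1$. At a point not covered by a positive survivor, the output is $-1$ with probability at least $1/2$. Along $n_j$, the excess error for this fixed $\eta$ is therefore at least

$$\tfrac12(2h-1)\,\mu(E\setminus H)-o(1).$$

*Part (b).* Pass to a subsequence with $\lambda_n\to0$. By (2), the kernels of the $\frac12$-weak survivors cover a volume that tends to zero in probability. If any other survivor covers $x$, then $B(x,2r)$ contains more than $(\ln n)/(2\alpha)$ samples. Where $p(x)<\infty$, Markov's inequality bounds the probability of this by $O(\lambda_n)$. On the absolutely continuous part of $\mu$, the output is thus asymptotically a coin toss. ❑

Taking $\mu$ uniform on a sufficiently large ball gives the necessity in the following corollary.

**Corollary 1:** *The edited network is consistent for all distributions if and only if $nM/\ln n\to\infty$.*

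The additional logarithm comes from the treatment of ties, and one change removes it.

**Theorem 2:** *Modify the algorithm so that a sample receiving a zero vote is retained. Then $r\to0$ and $nM\to\infty$ imply consistency for every distribution. The expected number of survivors whose label has a-posteriori probability below $1/2$ is $o(n)$.*

proof: Lemma 5 and (3) do not depend on the treatment of ties. The second claim follows from the convergence $e_n\to0$ in that lemma.

For the first claim, let $A$ be as in (3). Call a round after the first *dangerous* if, at its start, $A$ is intact and a negative sample lies within distance $r$ of a member of $A$. The first loss from $A$ can now occur only in a dangerous round.

In such a round the negative sample has at most $\delta u$ friends. With probability at least $e^{-\alpha\delta u}/P$, its reference set contains the neighboring member of $A$ and none of these friends. It is then removed. At most $\delta u$ such removals are possible, so the expected number of dangerous rounds is at most $\delta uPe^{\alpha\delta u}$.

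By (3) and $\alpha<1$, the probability that $A$ ever loses a member is at most $u^2e^{-u/(64P)}$. This tends to zero, since $u\to\infty$ almost surely. ❑

## Erosion of Kernel-Based Networks

We return to the original algorithm. The counterexample in Theorem 1(a) was specially constructed, which raises a second question: *which kernels are lost for ordinary distributions?*

In this section $\lambda_n\to\lambda\in(0,\infty)$, and the classes have finite, upper semicontinuous densities $p_+$ and $p_-$. A point is *erased* if it has a neighborhood in which the volume covered by the kernels of survivors tends to zero in probability. By Lemma 4, almost every point with $\lambda g>2$ and $p_+\ne p_-$ is whp classified correctly.

**Theorem 3:** *A point $x$ is erased in each of the following cases.*

*(a) $\lambda g(x)<1$.*

*(b) The densities are continuous at $x$, $p_+(x)=p_-(x)$, and $\lambda g(x)<2$.*

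*(c) $d\ge3$, and $x$ is joined to an erased point by a path on which $\lambda g<2-2/d$.*

proof: (a) Choose $G$, $\varepsilon$ and $s$ such that $g\le G$ near $x$ and $(1+\varepsilon)(G+\varepsilon)\lambda<s<1$. By (G3), a survivor near $x$ is $s$-weak unless its kernel meets an irregular cell. Now apply (2) and Lemma 3.

(b) By (a) we may assume $g_0=g(x)>0$. Choose $\varepsilon$ and $s$ with $(\frac12+\varepsilon)(g_0+2\varepsilon)\lambda<s<1$. Where $g\le g_0+\varepsilon$, a cell is irregular with probability at most $n^{-c}$. Fix $0<\beta<\min(c,1-s)$ and put $L=n^{\beta/d}$, so that $Lr\to0$. For a constant $0<\delta\le\min(\varepsilon,g_0/2)$ to be chosen below, let $V$ be a ball around $x$ on which $|p_\pm-g_0|\le\delta$.

We first show that the first round creates many balls without positive samples. Let $B'=B(y_0,(R+1)r)\subset V$, and let $F$ be the event that all samples in $B(y_0,Rr)$ receive a negative first vote. This event depends only on the samples in $B'$ and their indices.

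Work in the Poisson model. Compare the true law on $B'$ with the law $Q$ that has densities $q_\pm=g_0\mp\delta$. As in Lemma 4, $Q(F)\to1$. Under the true law, the likelihood ratio has second moment

$$\exp\Bigl(n\sum_\sigma\int_{B'}\frac{(q_\sigma-p_\sigma)^2}{p_\sigma}\Bigr)\le\exp\Bigl(\frac{16\delta^2(R+1)^d\,nM}{g_0}\Bigr)\le n^{\beta/2},$$

provided $\delta$ is small enough. The Cauchy–Schwarz inequality gives $\Pr(F)\ge\frac14n^{-\beta/2}$ for large $n$.

Let $y$ lie in the ball concentric with $V$ and of half its radius. Then $B(y,Lr)$ contains at least $c'n^\beta$ disjoint balls $B'$. In the original model, the probability that $F$ fails for all of them is at most $e\sqrt n\exp(-c'n^{\beta/2}/4)$. Also, all cells meeting $B(y,(L+R+1)r)$ are regular with probability $1-O(n^{\beta-c})$.

Outside these exceptional events, Lemma 2 shows that a positive survivor can cover $y$ only if an $s$-weak survivor lies within distance $(L+R)r$ of $y$. By (2), such points $y$ whp have total volume at most $n^{s+\beta+o(1)}M\to0$. Integration over $y$ proves the claim for the positive class, and the negative class is symmetric.

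(c) The set $\{\lambda g<2-2/d\}$ is open, so we can take a polygonal path $\gamma$ in it from the erased point $x_0$ to $x$. Choose $\rho$, $G$, $\varepsilon$ and $s$ such that $g\le G$ on the open $3\rho$-neighborhood $V$ of $\gamma$, the covered volume in $B(x_0,2\rho)$ tends to zero in probability, and

$$(\tfrac12+\varepsilon)(G+\varepsilon)\lambda<s<1-1/d .$$

Place a ball of radius $(R+2)r$ at the center of every irregular cell in $V$. Whenever two balls meet, replace them by a ball that contains both and whose radius is the sum of theirs. Let $m$ be as in Lemma 3. The first ball to absorb $m$ or more original balls would have radius below $2m(R+2)r$, which whp is impossible. We thus obtain disjoint balls, the *obstacles*, of radius at most $br$ with $b=m(R+2)$. Their total volume tends to zero in probability.

Consider the translates $\gamma+y$ with $\|y\|\le\rho$. Except for a set of $y$ whose volume tends to zero in probability, three properties hold.

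1. Both endpoints lie outside the obstacles.
2. The ball $B(x_0+y,Rr)$ contains no survivor. Here we use that enlarging the radii in a union of balls from $r$ to $Rr$ multiplies its volume by at most $(R+2)^d$, as a maximal disjoint subfamily shows.
3. No $s$-weak survivor lies within distance $(2b+R)r$ of $\gamma+y$. Indeed, each such survivor excludes a volume $O(r^{d-1})$ of translations, and $n^{s+o(1)}r^{d-1}\to0$.

For such a $y$, replace each passage of $\gamma+y$ through an obstacle by an arc on its boundary. The new path stays within $2br$ of the old one, and all cells within $(R+1)r$ of it are regular. Lemma 2, applied to both classes, shows that $B(x+y,Rr)$ contains no survivor. Hence $x$ is erased. ❑

Part (b) shows that the constant $2$ in Lemma 4 cannot be lowered when $t=1$, even for smooth densities. The following corollary shows that two different normal classes already give inconsistency for every $\lambda\in(0,\infty)$.

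**Corollary 2:** *Let the two classes be nondegenerate normal, and put $\tau=\max(1,2-2/d)$. Every limit point of the excess error lies between*

$$\frac12\int_{\{\lambda g<\tau\}}|p_+-p_-|\qquad\textit{and}\qquad\frac12\int_{\{\lambda g\le2\}}|p_+-p_-| .$$

proof: The upper bound follows from (1) and the two statements of Lemma 4. For the lower bound it suffices that every $x$ with $\lambda g(x)<\tau$ is erased. If $d\le2$, this is Theorem 3(a). If $d\ge3$, each of the compact convex sets $\{\lambda p_\pm\ge\tau\}$ is disjoint from a closed half-space with $x$ on its boundary. The two half-spaces share a ray from $x$, along which $g\to0$. Now apply (a) and (c). ❑

The damage cannot always be repaired by choosing a new radius after editing.

**Corollary 3:** *For every $d$ and every $\lambda\in(0,\infty)$ there is a distribution with equal priors and Bayes error zero for which, whp, editing removes every sample of one class.*

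proof: Let the classes be uniform on disjoint closed balls, with $\lambda p_+=1/2$ on the positive ball. Put $k=(\ln n)/(10\alpha)$. A negative sample has more than $k$ friends with probability at most $(10e\lambda_np_-)^k$. We make the negative ball so large that this is at most $n^{-2}$. Then whp every negative sample is removed with probability at least $\frac12n^{-1/10}$ in each round.

By Lemma 4 with $t=1/5$, nearly all of the positive ball remains covered during the first $n^{1/5}$ rounds. By Theorem 3(a), nearly none of it is covered at termination. The algorithm therefore whp plays more than $n^{1/5}$ rounds. The probability that a negative sample lasts through that many rounds is at most $n\exp(-\frac13n^{1/10})+o(1)$. ❑

The constant in Theorem 3(c) is also exact.

**Theorem 4:** *Let $d\ge3$. Let $p_+$ and $p_-$ equal a constant $g$ on two disjoint closed balls, one for each class, and vanish elsewhere. If $\lambda g<2-2/d$, the expected error of the edited network tends to $1/2$. If $\lambda g>2-2/d$, it tends to $0$, and whp only $o(n)$ samples are removed.*

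proof: In the first case, points outside the balls are erased by Theorem 3(a), and then all points are erased by (c).

In the second case, choose $\varepsilon$ and $t<1$ with

$$1-1/d<t<s:=(\tfrac12-\varepsilon)(g-\varepsilon)\lambda .$$

Put $T=\lceil n^t\rceil$ and $k=(\frac12-\varepsilon)(g-\varepsilon)nM-1$, so that $e^{-\alpha k}=n^{-s+o(1)}$. We consider only removals in the first $T$ rounds, and show that there are too few to keep the algorithm running. For large $n$ the classes do not interact. By Chernoff's bound, for each fixed $L$, whp every ball of radius $Lr$ contains $O(\ln n)$ samples.

Call a removal *premature* if the sample has at least $k$ friends at the time. Given the learning set, $m$ specified samples at mutual distances above $2r$ are all removed prematurely with probability at most $(Te^{-\alpha k})^m$. To see this, specify the round of each removal and condition on the past; samples assigned to the same round depend on disjoint sets of indices. Take $m$ large enough for Lemma 3 and such that $(s-t)m>1$. A union bound over $n^{1+o(1)}$ tuples shows that, for fixed $L$, whp no ball of radius $Lr$ contains $m$ premature removals at mutual distances above $2r$.

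Call a sample $z$ *inner* if $B(z,Rr)$ lies in the support. If an inner sample is removed, this ball contains an irregular cell or a premature removal. Indeed, if all cells inside it are regular, (G1) makes the first removal in it premature.

Join two removed inner samples when their distance is at most $r$, and put $L=2m(2R+4)$. Suppose that a component contains a sample $z_0$ and another sample farther than $Lr$ from it. For each $j=0,\dots,2m-1$ it then contains a sample whose distance from $z_0$ lies between $j(2R+4)r$ and $j(2R+4)r+r$. The balls of radius $Rr$ around these samples are more than $2r$ apart and lie in $B(z_0,Lr)$. Either $m$ of them contain irregular cells, or $m$ contain premature removals. Both cases have been excluded. So whp every component has diameter at most $Lr$ and size $O(\ln n)$.

The samples that are not inner, and the components within distance $r$ of them, lie in a boundary layer of width $O(r)$. Whp this layer contains $O(nr)=o(T)$ samples.

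In every other component, a sample removed in the earliest round still had all its original friends. For an inner sample the original number of friends is binomial with parameters $n-1$ and $gM$. The expected number of these components is therefore at most

$$nT\,(1-gM/P)^{n-1}=T\,n^{1-\lambda g/(\alpha P)+o(1)} .$$

The exponent is negative, because

$$\alpha P\le3\ln\tfrac32<\tfrac43\le2-\tfrac2d<\lambda g .$$

Altogether there are whp $o(T)$ removals in the first $T$ rounds. A run of $T$ rounds requires at least $T/I-1$ removals, so the algorithm stops earlier. The removed kernels cover a volume of at most $TM\to0$. Every interior point of the support is whp covered initially, so the error tends to zero. ❑

## Discussion

The thresholds have a common explanation. A sample on the edge of an empty region has about half the usual number of friends, and is removed at a rate of about $n^{-\lambda g/2}$ per round. A smooth edge contains about $n^{1-1/d}$ samples, so it keeps the algorithm running when $\lambda g<2-2/d$. When small empty regions are abundant, their edges contain nearly $n$ samples, and the condition becomes $\lambda g<2$. The constant $4$ in Theorem 1 arises because $g$ can be arbitrarily close to $p/2$.

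For the procedure of [Kraaijveld 1991] there are two consequences. Radii $r=n^{-a}$ with $0<a<1/d$ are safe for every distribution, so for these radii the consistency claimed for the editing step is now proved. Editing does not, however, preserve consistency in general. By Corollary 3, the failure can persist under any later choice of radius or selection of kernels, including that of [Fukunaga 1989]. Theorem 2 gives a remedy that adds no computation to a round.

The original description does not specify how ties are resolved. Theorem 1 remains true if they always go to a fixed label, say $-1$: the sufficiency proof allows any tie to cause a removal, and the necessity proof uses Lemma 1 only for the positive class.

We have used independent indices for the random partition, and hyperspheric kernels. We have not treated singular $\mu$ with $\lambda=0$. For a single given distribution, we have also not decided the fate of every point with $1\le\lambda g\le2$. Theorems 3 and 4 show that in this range the value of $g$ alone does not in general decide it.

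## Literature

- [Aamari 2021] Aamari, E., Arias-Castro, E., and Berenfeld, C., "From Graph Centrality to Data Depth" (also titled "The Coreness and H-Index of Random Geometric Graphs"), arXiv:2105.03122, 2021.
- [Devijver 1982] Devijver, P.A., and Kittler, J., "Pattern Recognition: A Statistical Approach", Prentice Hall, 1982.
- [Devroye 1980] Devroye, L., and Wagner, T.J., "Distribution-Free Consistency Results in Nonparametric Discrimination and Regression Function Estimation", Annals of Statistics, Vol. 8, pp. 231-239, 1980.
- [Falgas-Ravry 2021] Falgas-Ravry, V., and Sarkar, A., "Bootstrap Percolation in Random Geometric Graphs", arXiv:2110.12166, 2021.
- [Ferri 1999] Ferri, F.J., Albert, J.V., and Vidal, E., "Considerations about Sample-Size Sensitivity of a Family of Edited Nearest-Neighbor Rules", IEEE Transactions on Systems, Man, and Cybernetics, Part B, Vol. 29, 1999.
- [Fukunaga 1989] Fukunaga, K., and Hayes, R.R., "The Reduced Parzen Classifier", IEEE Transactions on PAMI, Vol. 11, No. 4, 1989.
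- [Kraaijveld 1991] Kraaijveld, M.A., and Duin, R.P.W., "Generalization Capabilities of Minimal Kernel-Based Networks", Proceedings of the International Joint Conference on Neural Networks, pp. 843-848, 1991.
- [Spiegelman 1980] Spiegelman, C., and Sacks, J., "Consistent Window Estimation in Nonparametric Regression", Annals of Statistics, Vol. 8, pp. 240-246, 1980.
- [Wilson 1972] Wilson, D.L., "Asymptotic Properties of Nearest Neighbor Rules Using Edited Data", IEEE Transactions on Systems, Man, and Cybernetics, Vol. SMC-2, No. 3, pp. 408-421, 1972.
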